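# The Cryptographic Cost of Exceeding the Capacity of Single-Server Private Information Retrieval with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-server private information retrieval (PIR) with side information when the server is computationally bounded. Protocols have one round and exact recovery, queries do not depend on the message values, and all parties are non-uniform polynomial-size circuits. For every fixed problem with linear demands and side information, we show that exceeding the information-theoretic capacity by any constant implies infinitely-often, semi-honest oblivious transfer. We prove more for individual privacy with $K$ messages, $D$ demands and $M$ side information messages. Exceeding the rate $D/\lceil DK/(D+M)\rceil$ for one fixed triple is equivalent to achieving the rate $\Omega(((D+M)/K)^{1-c})$ for all fixed triples, for some $c>0$. It also yields, for infinitely many security parameters $\lambda$, PIR *without* side information with communication $K^{1-c}\,\mathrm{poly}(\lambda)$. Finally, for polynomially growing parameters and negligible leakage, a download noticeably below $DK/(D+M)$ is impossible for linear protocols, implies hardness in statistical zero knowledge in general, and implies oblivious transfer when $D=1$.

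## I. Introduction

A server holds $K$ messages. A user who already has $M$ of them wants $D$ others, and the server must not learn, for any single message, whether it is wanted. This is *Individually-Private Information Retrieval with side information* (IPIR), introduced in [4] and studied further in [1], [5].

Without side information, perfect privacy forces the user to download all $K$ messages [2]. With side information and $D=1$, the optimal download is $\lceil K/(M+1)\rceil$ messages [3]. Heidarzadeh and Sprintson [1] proved that scalar-linear IPIR protocols must download $DK/(D+M)$ messages, and matched this bound under a divisibility condition. They conjectured that the optimum is always $\lceil DK/(D+M)\rceil$. Related problems involve joint privacy of the demands [6] or coded side information [7].

These results need no cryptographic assumption, but they say nothing about a server with limited computing power. Can one improve on them, even slightly, by combining side information with inexpensive cryptography?

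Without side information, the corresponding question is settled. Sublinear computational PIR exists under number-theoretic assumptions [8], and any nontrivial single-server PIR implies oblivious transfer [9], which has no black-box construction from one-way functions [10]. This argument does not extend directly to side information. Nontrivial protocols then exist unconditionally, and a reduction must work without the secret side information on which the protocol relies.

The closest results concern PIR with client preprocessing, where the user keeps an arbitrary hint. Ishai, Shi and Wichs [12], using an approach related to [11], show that beating an information-theoretic tradeoff implies hardness in statistical zero knowledge (SZK). Hoover, Persiano and Yeo [13] prove lower bounds for black-box cryptography. These works allow more general hints than we do, and their bounds concern orders of growth. Our interest is in the exact threshold.

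In this work, we show that the capacity itself is the threshold, for one-round protocols with exact recovery and message-independent queries. For any fixed problem with linear demands and side information, exceeding the capacity implies oblivious transfer, whether or not a formula for that capacity is known. For IPIR, beating the conjectured value of [1] at one fixed triple $(K,D,M)$ yields polynomially sublinear PIR with no side information. Both constructions are non-uniform and work for infinitely many security parameters. We also obtain barriers at the threshold $DK/(D+M)$ when the parameters grow polynomially.

The proofs have three main ingredients. The first extracts from any protocol a set of users whose queries the server can barely tell apart, even if the protocol leaks part of the side information. The second is a grid construction in which many executions supply one another's side information. The third is an inequality for minimum-norm bases of polymatroids, which replaces the posterior probabilities in the converse of [1] by a statistic of the answer map. We also adapt known forecasting [14], [15] and amplification [16]–[18] techniques, and prove the versions we need.

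## II. Problem Setup

Bold symbols denote random variables, and $[i]:=\{1,\dots,i\}$. The field $\mathbb F_q$ is fixed. Entropies are measured in $q$-ary symbols, and $\log$ is to base 2.

The server stores independent uniform messages $\mathbf X_1,\dots,\mathbf X_K\in\mathbb F_q^n$. A *retrieval problem* consists of $K$ and the following data, which do not depend on $n$:

1. A finite set $\Theta$ of user *types* with a prior $p$ of full support. The type $\boldsymbol\theta\sim p$ is independent of the messages.
2. For each $\theta$, two lists of linear combinations of the messages: the side information $\mathbf U_\theta$ and the demand $\mathbf V_\theta$.
3. A family $\mathcal B$ of nonempty subsets of $\Theta$, called *protected events*.

In IPIR, $D\ge1$, $M\ge0$ and $K\ge D+M$. A type is a uniformly random pair $(W,S)$ of disjoint subsets of $[K]$ of sizes $D$ and $M$. The demand is $\mathbf X_W$, the side information is $\mathbf X_S$, and the protected events are $\{i\in W\}$ for $i\in[K]$. Other choices give joint privacy, private or coded side information, non-uniform popularity, and private linear computation.

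In a *protocol*, the user generates a query $\mathbf Q$ and a secret state from its type, independently of the messages. The server returns an answer $\mathbf A$, which is a function of the query and the messages. Its length $\ell(\mathbf Q)$, in symbols, is determined by the query. The user must recover its demand from the answer, the state and its side information, for all message values and all coin tosses. The *download cost* is $L:=\mathbb E[\ell(\mathbf Q)]/n$. For IPIR, the *rate* is $D/L$.

A distribution $\pi$ on $\Theta$ is *private* if $\pi(B)=p(B)$ for all $B\in\mathcal B$. A protocol is *perfectly private* if the posterior of $\boldsymbol\theta$ given any query is private. Let $L^*$ be the infimum of the download costs of perfectly private protocols. Thus the capacity of IPIR is $D/L^*$.

For computational privacy, a security parameter $\lambda$ ranges over an infinite set $\Lambda\subseteq\mathbb N$, and asymptotics are taken along $\Lambda$. *Efficient* means computable by randomized circuits of size polynomial in $\lambda$. We ignore exponentially small sampling errors, which never affect exact recovery. A *test* is an efficient algorithm with a binary output. We write $\mathbf Q\approx_\varepsilon\mathbf Q'$ if every test $T$ satisfies
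$$|\mathbb E\,T(\mathbf Q)-\mathbb E\,T(\mathbf Q')|\le\varepsilon+o(1).$$
If this difference is $\lambda^{-\omega(1)}$, i.e., negligible, for every test, we call $\mathbf Q$ and $\mathbf Q'$ *indistinguishable*.

An *efficient protocol* has a polynomially bounded message length $n(\lambda)\ge1$ and efficient query, answer and recovery algorithms. It is *$\varepsilon$-private* if $(\mathbf Q\mid\boldsymbol\theta\in B)\approx_\varepsilon\mathbf Q$ for all $B\in\mathcal B$. Let $L_{\rm c}$ be the infimum of all $L$ such that, for every $\varepsilon>0$, some efficient $\varepsilon$-private protocol has download cost at most $L$ on some infinite $\Lambda$. In particular, protocols with negligible leakage qualify, and $L_{\rm c}\le L^*$.

By *oblivious transfer* (OT) we mean an efficient two-message protocol in which a receiver learns a chosen one of a sender's two bits. Security is *semi-honest*: when both parties follow the protocol, the receiver's messages for the two choices are indistinguishable, and the other bit is statistically hidden. Negligible errors are allowed. *Infinitely often* means on some infinite $\Lambda$.

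## III. Main Results

Theorems 1 and 2 concern fixed problems, as is usual for capacity. Theorem 3 allows the parameters to grow. They are proved in Sections IV, V and VI, respectively.

**Theorem 1.** *If $L_{\rm c}<L^*$ for some retrieval problem, then non-uniform semi-honest OT exists infinitely often.*

We find a set of types that have nearly indistinguishable queries, but whose answers are too short to serve all of them at once. A query for one type must then lose information about the demand of another, and this loss gives OT.

**Theorem 2.** *For IPIR, the following are equivalent.*

*(i) $L_{\rm c}<\lceil DK/(D+M)\rceil$ for some fixed $K,D,M$.*

*(ii) There are constants $C,c>0$ such that $L_{\rm c}\le CD\,(K/(D+M))^{1-c}$ for all fixed $K,D,M$.*

*Moreover, they imply the following.*

*(iii) There are $c>0$, a polynomial $P$ and an infinite $\Lambda$ such that, for every polynomially bounded $K(\lambda)$, one of $K$ symbols can be retrieved without side information by an efficient non-uniform protocol on $\Lambda$. The protocol has one round, exact recovery, indistinguishable queries, and total communication at most $K^{1-c}P(\lambda)$.*

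The main task is to remove the side information. We arrange executions on a grid and add a few parity constraints, so that the output of some executions provides the side information for others.

**Theorem 3.** *Let $K,D,M$ be polynomially bounded functions of $\lambda$. Consider an efficient IPIR protocol on $\Lambda$ in which $(\mathbf Q\mid i\in\mathbf W)$ and $\mathbf Q$ are indistinguishable for every sequence $i=i(\lambda)$. Suppose that its download cost is at most $DK/(D+M)-\delta$, where $\delta\ge1/\mathrm{poly}(\lambda)$. Then:*

*(a) The protocol is not linear: its answers cannot all be $\mathbb F_q$-linear functions of the $Kn$ message symbols.*

*(b) Some promise problem in SZK has no polynomial-size circuits.*

*(c) If $D=1$, then non-uniform semi-honest OT exists on all of $\Lambda$.*

Part (a) extends the converse of [1] to polynomial-size servers and vector-linear protocols, without any assumption. It includes the case where $D$ and $M$ are proportional to $K$.

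**Remark 1.** The threshold in Theorem 1 is approached without cryptography, by definition. The threshold in Theorem 2(i) is attained with perfect privacy when $(D+M)/\gcd(D,M)$ divides $K$ [1], when $D=1$ [3], and when $D=2$ and $M\in\{1,2\}$ [4], [5]. In these cases it cannot be raised without proving (iii) unconditionally. We do not address information-theoretic achievability for other parameters.

**Remark 2.** The hypotheses hold under standard public-key assumptions. With the additively homomorphic encryption of [19], whose rate tends to one, the user can encrypt an indicator vector for each demand and obtain $L_{\rm c}=D$. Our theorems show that strong primitives are already needed for the first constant improvement.

**Remark 3.** The passage to infinitely many $\lambda$ comes from Lemma 1, as in [14]. We do not treat interactive protocols or queries that depend on the values of the side information. For growing parameters and $D\ge2$, we do not know whether SZK hardness can be strengthened to OT.

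## IV. Proof of Theorem 1

The true posterior of the type may be hard to compute. We first replace it by an efficient forecast, following [14] and the boosting argument of [15].

**Lemma 1.** *For any efficient protocol and constant $\gamma>0$, there are an infinite $\Lambda'\subseteq\Lambda$ and an efficient deterministic map $h$ from queries to a fixed finite set of distributions on $\Theta$ such that, along $\Lambda'$, every test $T$ and type $\theta$ satisfy*
$$\big|\mathbb E\big[T(\mathbf Q)\,(\mathbb 1\{\boldsymbol\theta=\theta\}-h_\theta(\mathbf Q))\big]\big|\le\gamma+o(1).\tag{1}$$

*Proof:* Start with $h=p$. Suppose that (1) fails for some $T$ and $\theta$. Restrict $\lambda$ to an infinite set on which the expectation has a fixed sign and magnitude above $\gamma$, and fix the coins of $T$ so that this remains true. Replace $h$ by the Euclidean projection of $h\pm\gamma Te_\theta$ onto the simplex, with that sign, where $e_\theta$ is a unit vector.

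Projection does not increase the distance to any point of the simplex. Hence $\mathbb E\|e_{\boldsymbol\theta}-h(\mathbf Q)\|^2$ decreases by at least $2\gamma^2-\gamma^2=\gamma^2$. It starts at no more than 2, so there are at most $2/\gamma^2$ updates. The final $h$ is a fixed function of the outputs of constantly many tests. ∎

For nonempty $\mathcal I\subseteq\Theta$, a *hiding scheme* with cost $\rho$ and leakage $\varepsilon$ is an efficient protocol for the types in $\mathcal I$, on some infinite $\Lambda$, whose queries $\mathbf Q_\theta$ always satisfy $\ell(\mathbf Q_\theta)\le\rho n$ and obey $\mathbf Q_\theta\approx_\varepsilon\mathbf Q_{\theta'}$ for all $\theta,\theta'\in\mathcal I$. Let $\sigma(\mathcal I)$ be the infimum of the costs at which such schemes exist for every $\varepsilon>0$. Downloading everything gives $\sigma(\mathcal I)\le K$.

**Lemma 2.** *There is a random private distribution $\boldsymbol\pi$ with $\mathbb E\boldsymbol\pi=p$ and $\mathbb E\,\sigma(\operatorname{supp}\boldsymbol\pi)\le L_{\rm c}$.*

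*Proof:* For each $j\ge1$, take a $(1/j)$-private efficient protocol with cost at most $L_{\rm c}+1/j$, and apply Lemma 1 with $\gamma=1/j$. The pair
$$F(\mathbf Q):=\big(h(\mathbf Q),\ \min\{\ell(\mathbf Q)/n,K\}\big)$$
takes values in a compact set. Along a subsequence of $\lambda$, its law converges weakly to some $\nu_j$. Along a subsequence of $j$, the laws $\nu_j$ converge to some $\nu$. We restrict to these subsequences and let $(\boldsymbol\pi,\boldsymbol\rho)\sim\nu$. Then $\mathbb E\boldsymbol\rho\le L_{\rm c}$, and (1) with $T=1$ gives $\mathbb E\boldsymbol\pi=p$.

For $B\in\mathcal B$, write $h_B:=\sum_{\theta\in B}h_\theta$ and use the test $T=\mathbb 1\{h_B>p(B)\}$. By (1) and privacy,
$$\mathbb E\,(h_B(\mathbf Q)-p(B))^+\le(|\Theta|+1)/j+o(1).$$
Thus $\boldsymbol\pi(B)\le p(B)$ almost surely. Since the means agree, $\boldsymbol\pi$ is almost surely private.

It remains to show that $\sigma(\mathcal I)\le\rho_0$ for each $(\pi_0,\rho_0)$ in the topological support of $\nu$, where $\mathcal I:=\operatorname{supp}\pi_0$. We may assume $\rho_0<K$. Fix $\rho_1\in(\rho_0,K)$ and $0<\tau<\min_{\theta\in\mathcal I}\pi_0(\theta)$. The open set
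$$\mathcal O:=\{(\pi,\rho):\ \rho<\rho_1,\ \pi(\theta)>\tau\text{ for all }\theta\in\mathcal I\}$$
has $\nu(\mathcal O)>\kappa$ for some $\kappa>0$. By weak convergence, for all large $j$ and then all large $\lambda$, the efficiently decidable set $\mathcal G:=F^{-1}(\mathcal O)$ contains $\mathbf Q$ with probability above $\kappa$.

A user of type $\theta\in\mathcal I$ now runs the following trial. It draws $\boldsymbol\theta\sim p$ and generates a query and a state for $\boldsymbol\theta$. If $\boldsymbol\theta=\theta$ and $\mathbf Q\in\mathcal G$, it accepts with probability $\tau/h_\theta(\mathbf Q)$. Otherwise it rejects. For every test $T$, (1) gives
$$\big|\mathbb E[T(\mathbf Q)\mathbb 1\{\text{accept}\}]-\tau\,\mathbb E[T(\mathbf Q)\mathbb 1\{\mathbf Q\in\mathcal G\}]\big|\le1/j+o(1).$$
Take $j>2/(\tau\kappa)$. The case $T=1$ shows that a trial succeeds with probability at least $\tau\kappa/2$. Dividing by this probability, we get
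$$(\mathbf Q\mid\text{accept})\approx_{4/(j\tau\kappa)}(\mathbf Q\mid\mathbf Q\in\mathcal G),$$
and the right side does not depend on $\theta$.

The user sends the first accepted query among $\lambda$ trials. In the exponentially unlikely event that all fail, it uses a hard-wired accepted query and state. This is a hiding scheme with cost $\rho_1$ and leakage $8/(j\tau\kappa)$. Let $j\to\infty$ and then $\rho_1\downarrow\rho_0$. ∎

Next, we need to reduce constant leakage to negligible leakage. Suppose that $m$ is constant and $\mathbf Q_t\approx_\varepsilon\mathbf Q_{t'}$ for all $t,t'\in[m]$, where $0<\eta:=5m\varepsilon<1$. A *compound query* for an input $z$ is formed by drawing *labels* $t_1,\dots,t_N\in[m]$ from a law depending on $z$, and outputting independent samples of $\mathbf Q_{t_1},\dots,\mathbf Q_{t_N}$.

Call $R\subseteq[N]$ *safe* if the law of $(t_j)_{j\in R}$ does not depend on $z$. The *exposure* of the compound query is the probability that $R$ is unsafe when it contains each position independently with probability $\eta$. The next lemma is a form of the hard-core lemma [16], [17].

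**Lemma 3.** *If $N$ is polynomially bounded and the exposure is negligible, then the compound queries for any two inputs are indistinguishable.*

*Proof:* Fix a polynomial size bound and an inverse polynomial $\gamma$. We claim that, for large $\lambda$, there are distributions $C_0,C_1,\dots,C_m$ such that no circuit within the size bound distinguishes any $\mathbf Q_t$ from $(1-\eta)C_0+\eta C_t$ with advantage above $\gamma$.

Otherwise, the minimax theorem gives a distribution over pairs $(t,T)$, with $T$ such a circuit or its complement, whose average advantage exceeds $\gamma$ against every choice of $C_0,\dots,C_m$. Let $f_t(x)$ be the probability that the index is $t$ and $T(x)=1$. Then
$$\sum_t\mathbb Ef_t(\mathbf Q_t)>\gamma+(1-\eta)\max_x\sum_tf_t(x)+\eta\sum_t\max_xf_t(x).$$
Put $g_t:=\max f_t-f_t\ge0$ and $\Delta:=\min_x\sum_tg_t(x)$. The inequality becomes
$$\sum_t\mathbb Eg_t(\mathbf Q_t)<(1-\eta)\Delta-\gamma,$$
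so $\Delta>\gamma$. The functions $u_t:=\min\{1,g_t/\Delta\}$ satisfy $\sum_tu_t\ge1$ everywhere, while $\sum_t\mathbb Eu_t(\mathbf Q_t)<1-\eta$. Hence
$$\mathbb Eu_t(\mathbf Q_1)-\mathbb Eu_t(\mathbf Q_t)>\eta/m=5\varepsilon$$
for some $t$. By Hoeffding's inequality and a union bound over all $x$, polynomially many sampled circuits approximate $f_t$ everywhere within $\gamma\varepsilon/2$. So there is a polynomial-size test whose acceptance probability is within $\varepsilon$ of $u_t$. Its advantage exceeds $3\varepsilon$, which is possible for only finitely many $\lambda$. This proves the claim.

Now replace the $N$ samples by these mixtures one at a time. This changes the acceptance probability of a test within the size bound by at most $N\gamma$. Let $R$ be the set of positions not drawn from $C_0$. Given a safe $R$, the output is independent of $z$. The advantage is therefore at most $2N\gamma$ plus the exposure, for every inverse polynomial $\gamma$. ∎

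We also use the following standard consequence of entropy concentration [22] and the leftover hash lemma [23].

**Fact 1.** *Let $\mathbf Y$ have polynomial length and $H(\mathbf Y|\mathbf Z)\ge a+\delta$, where $a\ge0$ and $\delta\ge1/\mathrm{poly}(\lambda)$. Take $J$ independent copies of $(\mathbf Y,\mathbf Z)$, where $J$ is a sufficiently large polynomial in $\lambda$, $1/\delta$ and the length of $\mathbf Y$. A one-bit universal hash of the copies of $\mathbf Y$ is $2^{-\lambda}$-close to uniform, given the hash function, the copies of $\mathbf Z$, and any $\lfloor aJ\rfloor$ further symbols chosen independently of the hash function.*

Assume now that $L_{\rm c}<L^*$. We construct OT in three steps.

**Step 1: Answers that lose information.** Let $\mu(\mathcal I)$ be the infimum of the normalized lengths of a single fixed answer from which all types in $\mathcal I$ recover their demands exactly. This is an index coding rate, as in [3].

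Take $\boldsymbol\pi$ from Lemma 2 and couple it with the type by drawing $\boldsymbol\theta\sim\boldsymbol\pi$. A user can sample $\operatorname{supp}\boldsymbol\pi$ conditionally on its type and send this set as its query. Every resulting posterior is an average of private distributions, so this is perfectly private. Therefore
$$\mathbb E\,\sigma(\operatorname{supp}\boldsymbol\pi)\le L_{\rm c}<L^*\le\mathbb E\,\mu(\operatorname{supp}\boldsymbol\pi).$$
Fix $\mathcal I$ and $\rho$ with $\sigma(\mathcal I)<\rho<\mu(\mathcal I)$.

The answer to any fixed query with $\ell(Q)\le\rho n$ satisfies
$$\mu(\mathcal I)\le\rho+\frac1n\sum_{\theta\in\mathcal I}H(\mathbf V_\theta|\mathbf A,\mathbf U_\theta).\tag{2}$$
Indeed, apply the query to $J$ independent blocks. By the Slepian–Wolf theorem [20], an additional $J(H(\mathbf V_\theta|\mathbf A,\mathbf U_\theta)+o(1))$ symbols let type $\theta$ decode with vanishing error as $J\to\infty$. Hence all types succeed on at least half of the databases.

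The error is removed by a covering argument, as in [21]. By random choice, there is a list of $O(KnJ)$ shifts such that every database is moved into the successful set by one of them. The server encodes the shifted database and names the shift using $o(J)$ symbols. By linearity, each user can adjust its side information and undo the shift in its demand. This proves (2).

Call a query *$\theta$-lossy* if $H(\mathbf V_\theta|\mathbf A,\mathbf U_\theta)\ge(\mu(\mathcal I)-\rho)/|\Theta|$. By (2), every query of a hiding scheme with cost $\rho$ is $\theta$-lossy for some $\theta\in\mathcal I$. Take such a scheme with leakage $\varepsilon:=1/(480|\Theta|)$, and fix $\theta_0\in\mathcal I$. On an infinite set of $\lambda$, there is one $\theta_1\in\mathcal I$ such that $\mathbf Q_{\theta_0}$ is $\theta_1$-lossy with probability at least $1/|\Theta|$.

**Step 2: Queries as encryption keys.** To encrypt a bit under a query, draw $J$ independent databases, with $J$ as in Fact 1. For each, send the answer and $\mathbf U_{\theta_1}$. Also send a universal hash function and the bit masked by the hash of the $J$ values of $\mathbf V_{\theta_1}$.

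Call $\mathbf Q_{\theta_e}$ a key of *mode* $e\in\{0,1\}$. The owner of a mode-1 key can always decrypt. By Fact 1, a mode-0 key statistically hides the bit with probability at least $1/|\Theta|$ over the key.

**Step 3: Amplification.** We use a construction in the style of polarization [18]. The AND of several keys encrypts random XOR-shares of the bit, one under each key. It can be decrypted if all keys can, and it hides the bit if any key does. The OR encrypts the bit itself under each key, and has the dual properties.

A level-0 key is the AND of $3|\Theta|$ independent keys of the same mode. A level-$(s+1)$ key of mode $e$ is the AND of two independent copies of
$$(\mathsf k_1\ \mathrm{AND}\ \mathsf k_2)\ \mathrm{OR}\ (\mathsf k_3\ \mathrm{AND}\ \mathsf k_4).$$
Here $e_1,e_2$ are uniform bits subject to $e_1\oplus e_2=e$, and the four level-$s$ keys have modes $e_1,\ 1-e_2,\ 1-e_1,\ e_2$.

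If $e=1$, one bracket has two mode-1 keys, so decryption always succeeds. If $e=0$, each bracket has a mode-0 key. Hence the probability $\zeta_s$ that a mode-0 key fails to hide the bit satisfies $\zeta_{s+1}\le(2\zeta_s)^2$.

Each key is a compound query with $m=2$ and input $e$. Let $\xi_s$ be its exposure. Within one copy, a set is unsafe only if it is unsafe for one of $\mathsf k_1,\mathsf k_3$ and for one of $\mathsf k_2,\mathsf k_4$, because either share alone is uniform. Thus $\xi_{s+1}\le8\xi_s^2$.

Our choices give $\zeta_0,\xi_0\le1/16$, and so $\zeta_s,\xi_s\le2^{-2^s}$. For $s=\lceil\log\lambda\rceil$, a key contains $O(\lambda^3)$ queries, and the two modes are indistinguishable by Lemma 3.

OT now follows in the usual way [24]. The receiver sends a mode-1 key for the bit it wants and a mode-0 key for the other. The sender encrypts each bit under its key. ∎

## V. Proof of Theorem 2

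Statement (ii) implies (i) by taking $D=M=1$ and $K$ large. For the other implications, assume (i) and put $m:=\lceil DK/(D+M)\rceil$. By Lemma 2, there are a private $\pi$ and a number $\rho$ with $\sigma(\operatorname{supp}\pi)<\rho<m$.

The next lemma is an integral version of the fractional counting argument of [1]. It produces an acyclic set in the sense of index coding [25].

**Lemma 4.** *There are distinct indices $w_1,\dots,w_m$ and types $\theta_t=(W_t,S_t)\in\operatorname{supp}\pi$ such that $w_t\in W_t$ and $S_t\cap\{w_t,\dots,w_m\}=\emptyset$ for every $t$.*

*Proof:* Let $\alpha:=D/K$ and $\beta_i:=\pi(i\in S)$, so that $\sum_i\beta_i=M$. Draw independent types from $\pi$ until every index has appeared. Mark each index whose first appearance is in a demand set. By convexity, the expected number of marked indices is
$$\sum_{i\in[K]}\frac{\alpha}{\alpha+\beta_i}\ge\frac{K\alpha}{\alpha+M/K}=\frac{DK}{D+M}.$$
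Some outcome therefore has at least $m$ marked indices. List $m$ of them in order of first appearance, breaking ties arbitrarily, and let $\theta_t$ be the type in which $w_t$ first appears. For $t'\ge t$, the index $w_{t'}$ either lies in $W_t$ or first appears later. In both cases it is not in $S_t$. ∎

Take a hiding scheme for $\operatorname{supp}\pi$ with cost $\rho$ and leakage $\varepsilon$, to be chosen later. Note that $m$ and $\rho$ do not depend on $\varepsilon$. Call an element of $\mathbb F_q^n$ a *block*.

Given blocks $Y_1,\dots,Y_m$, set $X_{w_t}:=Y_t$ and set all other messages to zero. By Lemma 4, a user who sends $\mathbf Q_t:=\mathbf Q_{\theta_t}$ and knows $Y_1,\dots,Y_{t-1}$ can recover $Y_t$.

A *$(k,a)$-scheme* retrieves any chosen one of $k$ blocks exactly and without side information. It downloads at most $a$ blocks, and its query is a compound query built from $\mathbf Q_1,\dots,\mathbf Q_m$. Longer records are retrieved blockwise with the same query.

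**Step 1: Removing the side information.** Choose an integer $g$ so large that
$$a:=\lceil\rho g^m\rceil<k:=m(g-1)g^{m-1}.$$
This is possible because $\rho<m$. The server assigns blocks $Y_1(z),\dots,Y_m(z)$ to each point $z\in[g]^m$. The entries $Y_t(z)$ with $z_t\ne g$ are the $k$ database blocks. The others are chosen so that, for each $t$, the values of $Y_t$ sum to zero along every line parallel to the $t$th axis.

Suppose that the wanted block is stored at $z^*$. The user gives each $z\ne z^*$ the label
$$t(z):=\min\{t:z_t\ne z_t^*\},$$
gives $z^*$ the label 1, and sends an independent query $\mathbf Q_{t(z)}$ for each point. The server answers each query on the blocks at its point. The answers fit in $a$ blocks.

We show by induction on $t$ that the user recovers $Y_t(z)$ at every $z$ that agrees with $z^*$ in coordinates $1,\dots,t-1$. At such a point, $Y_1(z),\dots,Y_{t-1}(z)$ are already known. If $z_t\ne z_t^*$, then $t(z)=t$, and the answer at $z$ gives $Y_t(z)$. If $z_t=z_t^*$, then the other $g-1$ points on the line through $z$ in direction $t$ fall under the first case, and the zero sum gives $Y_t(z)$.

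In particular, all blocks at $z^*$ are recovered. We have a $(k,a)$-scheme with $a<k$. Define $c\in(0,1/3]$ by $a=k^{1-3c}$.

**Step 2: Products, and proof of (ii).** A $(k,a)$-scheme and a $(k',a')$-scheme give a $(kk',aa')$-scheme by the recursion of [8]. The server applies the first query to each of $k'$ rows of $k$ blocks, and the second query retrieves the answer for the wanted row. The exposure is at most the sum of the two exposures. Thus there is a $(k^d,a^d)$-scheme for every $d$. By a hybrid argument, its queries for any two targets are related by $\approx_{dg^m\varepsilon}$.

Now consider an arbitrary triple $K,D,M$, and let $\Gamma:=\max\{D,\lceil M/2\rceil\}$. Fix $G:=\lfloor K/\Gamma\rfloor\le3K/(D+M)$ group sizes in $[\Gamma,2\Gamma-1]$ that sum to $K$. The user selects one group with probability proportional to its size. It places there all of $W$ and as many randomly chosen indices of $S$ as fit, and fills all remaining positions at random. By symmetry, given the partition, each index lies in $W$ with probability $D/K$.

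The selected group contains at most $2D$ messages unknown to the user. As in the Group-and-Code protocol of [1], the server computes MDS-coded combinations in each group, here $2D$ of them over an extension of $\mathbb F_q$. A group with fewer than $2D$ messages is simply padded.

The user sends the partition and retrieves the combinations of its group with the $(k^d,a^d)$-scheme, where $d=\lceil\log_kG\rceil$. This protocol is $2dg^m\varepsilon$-private, and its cost is at most
$$2Da^d\le2Da\,G^{1-3c}\le6aD\,(K/(D+M))^{1-c}.$$
Since $\varepsilon$ is arbitrary, (ii) follows.

**Step 3: Reducing the exposure.** For (iii), we must make the leakage negligible while keeping the exponent below one. We use interpolation along random curves, as in collusion-resistant multi-server PIR [2].

Suppose that we have a $(k_s,a_s)$-scheme with exposure at most $\xi_s$, and an integer $u_s\ge4$. Let $r$ be the largest power of $q$ with $r^{u_s}\le k_s^2$. Assume $r\ge2u_s$, and put
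$$b:=\lfloor r/(2u_s)\rfloor,\qquad k_{s+1}:=b^{u_s}.$$
The server views $k_{s+1}$ blocks as the values, on a grid of side $b$, of a polynomial $f:\mathbb F_r^{u_s}\to\mathbb F_r^n$ of degree below $b$ in each variable. It tabulates $f$ on all of $\mathbb F_r^{u_s}$.

To obtain $f(z)$, the user draws uniform $v,v'\in\mathbb F_r^{u_s}$. For every nonzero $y\in\mathbb F_r$, it retrieves $f(z+yv+y^2v')$ by an independent run of the square of the given scheme. The restriction of $f$ to this curve has degree at most $2u_s(b-1)\le r-2$, so the $r-1$ values determine $f(z)$. Each value occupies $\log_qr\le r$ blocks.

Any two of the retrieved points are jointly uniform, whatever $z$ is. An unsafe set must therefore be unsafe for at least three runs, each of which has exposure at most $2\xi_s$. Since $2r\le k_s$, the new scheme satisfies
$$\frac{k_s^2}{(4qu_s)^{u_s}}\le k_{s+1}\le k_s^2,\qquad a_{s+1}\le k_s^{4/u_s}a_s^2,\qquad\xi_{s+1}\le(k_s\xi_s)^3.\tag{3}$$

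**Step 4: Iteration, and proof of (iii).** Set
$$u_s:=\lceil4/c\rceil(s+1)^2,\qquad E:=\sum_{s\ge0}2^{-s}u_s\log(4qu_s)<\infty.$$
Start from $(k_0,a_0):=(k^d,a^d)$, with $d$ so large that $x:=\log k_0\ge E/c$. Then choose $\varepsilon$ so that $\xi_0:=5m\varepsilon\,dg^m\le2^{-3x-1}$. All these choices are constants.

Induction using (3) gives
$$(1-c)2^sx\le\log k_s\le2^sx,$$
$$\log a_s\le2^sx\Big(1-3c+\sum_{j\ge0}\frac2{u_j}\Big)\le(1-2c)2^sx.$$
The condition $r\ge2u_s$ holds at each stage because $2\log k_s\ge2^sE\ge u_s\log(4qu_s)$. It follows that $a_s\le k_s^{1-c}$.

By (3), the quantities $\tilde\xi_s:=2^{3\cdot2^sx}\xi_s$ satisfy $\tilde\xi_0\le1/2$ and $\tilde\xi_{s+1}\le\tilde\xi_s^{\,3}$. Hence $\xi_s\le2^{-3^s}$.

Stop at $s=\lceil\frac34\log\log\lambda\rceil$. Then $3^s\ge(\log\lambda)^{1.1}$, so $\xi_s$ is negligible, while $k_s=\lambda^{o(1)}$. Stage $j$ multiplies the circuit sizes and the number of labels by $k_j^{O(1)}$. The total factor is $2^{O(2^sx)}=\lambda^{o(1)}$, so the scheme is efficient.

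For a database of any polynomial size $K$, take the $\lceil\log K/\log k_s\rceil$th power of this scheme. It downloads at most $(k_sK)^{1-c}$ blocks and uploads $(1+\log K)\lambda^{o(1)}$ queries of the hiding scheme. Its exposure is negligible, so Lemma 3 gives privacy. This proves (iii). ∎

## VI. Proof of Theorem 3

For (a) and (b), we construct a test that distinguishes the queries.

**Step 1: A statistic that detects the demand.** Fix a query, and for $\mathcal J\subseteq[K]$ define
$$f(\mathcal J):=H(\mathbf A|\mathbf X_{[K]\setminus\mathcal J})/n.$$
Independence of the messages gives, for $i\in\mathcal J$,
$$f(\mathcal J)-f(\mathcal J\setminus\{i\})=1-H(\mathbf X_i|\mathbf A,\mathbf X_{[K]\setminus\mathcal J})/n.\tag{4}$$
Thus $f$ is monotone and submodular, with $f(\emptyset)=0$ and increments in $[0,1]$. Write $x(\mathcal J):=\sum_{i\in\mathcal J}x_i$. The *base polytope* of $f$ is
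$$\{x:\ x(\mathcal J)\le f(\mathcal J)\text{ for all }\mathcal J,\ \ x([K])=f([K])\}\subseteq[0,1]^K.$$
Let $x=x(Q)$ be its point of minimum Euclidean norm. By a theorem of Fujishige [26], every level set $\mathcal J_y:=\{i:x_i\le y\}$ satisfies $x(\mathcal J_y)=f(\mathcal J_y)$.

Let $(W,S)$ be any type that can generate this query. By exact recovery, the increment (4) equals one whenever $i\in W$ and $\mathcal J\cap S=\emptyset$. Hence
$$\begin{aligned}x(\mathcal J_y\cap(W\cup S))&=f(\mathcal J_y)-x(\mathcal J_y\setminus(W\cup S))\\&\ge f(\mathcal J_y\setminus S)-f(\mathcal J_y\setminus(W\cup S))=|\mathcal J_y\cap W|.\end{aligned}$$
Integrate over $y>0$ with weight $y^{-2}$. Each index of $W\cup S$ contributes at most one to the left side, and each $i\in W$ contributes $1/x_i$ to the right side. Together with the Cauchy–Schwarz inequality, this gives
$$\sum_{i\in W}\frac1{x_i}\le D+M,\qquad\text{and so}\qquad\sum_{i\in W}x_i\ge\frac{D^2}{D+M}.$$
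Taking expectations and using $\mathbb P(i\in\mathbf W)=D/K$, we obtain
$$\sum_i\mathbb E[x_i(\mathbf Q)\mid i\in\mathbf W]\ge\frac{DK}{D+M}.$$
On the other hand, $x([K])=H(\mathbf A)/n\le\ell(Q)/n$, so $\sum_i\mathbb E\,x_i(\mathbf Q)\le DK/(D+M)-\delta$. For some $i$, conditioning on $i\in\mathbf W$ therefore raises the mean of $x_i(\mathbf Q)$ by at least $\delta/K$.

If $x_i(Q)$ can be estimated efficiently within $\delta/(4K)$, then the test that accepts with the estimated probability has advantage at least $\delta/(2K)$. This would contradict privacy.

**Step 2: Computing the statistic.** Suppose that values of $f$ can be computed within $\omega$, where $1/\omega$ is an integer. We use the Frank–Wolfe iteration
$$z\leftarrow(1-\omega)z+\omega v,$$
starting at a vertex of the base polytope. Here $v$ is the vertex minimizing the inner product with our current estimate of $z$. By the greedy algorithm for polymatroids, its coordinates are the increments of $f$ along the increasing order of that estimate. Each vertex, and hence each iterate, is known within $2\omega$ in every coordinate. It follows that $\langle z,v-x\rangle\le2\omega K$.

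Put $\Phi(z):=(\|z\|^2-\|x\|^2)/2$. Since $\langle z,x-z\rangle\le-\Phi(z)$, one step changes $\Phi$ to at most $(1-\omega)\Phi+3\omega^2K$. After $\omega^{-2}$ steps, $\Phi\le4\omega K$. The minimality of $x$ then gives
$$\|z-x\|^2\le2\Phi\le8\omega K.$$
So an inverse polynomial $\omega$ suffices for Step 1.

For a linear protocol, the answer matrix is found by running the server on unit vectors. The value $nf(\mathcal J)$ is the rank of the columns belonging to the messages in $\mathcal J$. It is efficiently computable, which proves (a).

For a general protocol,
$$nf(\mathcal J)=H(\mathbf A,\mathbf X_{[K]\setminus\mathcal J})-n(K-|\mathcal J|),$$
and the first term is the entropy of an efficiently samplable distribution. The promise problem of deciding whether the output entropy of a circuit is at least one bit above or at least one bit below a given threshold belongs to SZK [27]. Applying a solver for it to polynomially many independent copies estimates the entropy within any inverse polynomial. Such a solver therefore cannot have polynomial size, which proves (b).

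**Step 3: The case $D=1$.** We construct two-mode keys directly. A key consists of $J$ independent pairs $(\mathbf Q,\mathbf i)$, for a large polynomial $J$. In each pair, $\mathbf Q$ is generated for a random type $(\{\mathbf w\},\mathbf S)$. In mode 1 we set $\mathbf i=\mathbf w$. In mode 0 we draw $\mathbf i$ uniformly and independently. Privacy and a hybrid argument show that the modes are indistinguishable.

To encrypt, draw a fresh database for each pair and send its answer together with $\mathbf X_1,\dots,\mathbf X_{\mathbf i-1}$. Let $\mathbf Y$ be the list of the $J$ messages $\mathbf X_{\mathbf i}$, and put
$$a:=\Big(1-\frac1{M+1}+\frac{\delta}{2K}\Big)n.$$
Also send $\lfloor aJ\rfloor$ uniformly random linear combinations of the symbols of $\mathbf Y$, with their coefficients. Finally, send a universal hash function and the bit masked by the hash of $\mathbf Y$.

In mode 1, the owner recovers $\mathbf X_{\mathbf i}$ whenever $\mathbf S\subseteq[\mathbf w-1]$, which has probability $1/(M+1)$. By Hoeffding's inequality, at most $(a-\delta n/(4K))J$ symbols of $\mathbf Y$ remain unknown, except with negligible probability. For large $J$, the linear combinations outnumber these unknowns by at least $\lambda$. Gaussian elimination then recovers $\mathbf Y$, except with negligible probability.

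In mode 0, the chain rule gives
$$H(\mathbf X_{\mathbf i}\mid\mathbf A,\mathbf X_{[\mathbf i-1]},\mathbf Q,\mathbf i)=\frac{H(\mathbf X_{[K]}|\mathbf A,\mathbf Q)}K\ge\Big(1-\frac LK\Big)n\ge a+\frac{\delta n}{2K}.$$
By Fact 1, the bit is statistically hidden. The owner's secret states do not help, since they are independent of the databases. The two-key protocol at the end of Section IV now gives OT on all of $\Lambda$, which proves (c). ∎

## References

[1] A. Heidarzadeh and A. Sprintson, "The linear capacity of single-server individually-private information retrieval with side information," *ISIT*, 2022, arXiv:2202.12229.

[2] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *FOCS*, 1995.

[3] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, "Private information retrieval with side information," *IEEE Trans. Inf. Theory*, 2020.

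[4] A. Heidarzadeh, S. Kadhe, S. El Rouayheb, and A. Sprintson, "Single-server multi-message individually-private information retrieval with side information," *ISIT*, 2019.

[5] A. Heidarzadeh and A. Sprintson, "Single-server individually-private information retrieval: A combinatorial approach," *ITW*, 2021.

[6] A. Heidarzadeh, B. Garcia, S. Kadhe, S. El Rouayheb, and A. Sprintson, "On the capacity of single-server multi-message private information retrieval with side information," *Allerton*, 2018.

[7] A. Heidarzadeh, F. Kazemi, and A. Sprintson, "The role of coded side information in single-server private information retrieval," *IEEE Trans. Inf. Theory*, 2021.

[8] E. Kushilevitz and R. Ostrovsky, "Replication is not needed: Single database, computationally-private information retrieval," *FOCS*, 1997.

[9] G. Di Crescenzo, T. Malkin, and R. Ostrovsky, "Single database private information retrieval implies oblivious transfer," *EUROCRYPT*, 2000.

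[10] R. Impagliazzo and S. Rudich, "Limits on the provable consequences of one-way permutations," *STOC*, 1989.

[11] T. Liu and V. Vaikuntanathan, "On basing private information retrieval on NP-hardness," *TCC*, 2016.

[12] Y. Ishai, E. Shi, and D. Wichs, "PIR with client-side preprocessing: Information-theoretic constructions and lower bounds," *CRYPTO*, 2024.

[13] A. Hoover, G. Persiano, and K. Yeo, "Lower bounds for PIR with preprocessing from blackbox cryptography," arXiv:2607.06451, 2026.

[14] I. Haitner, K. Nissim, E. Omri, R. Shaltiel, and J. Silbak, "Computational two-party correlation: A dichotomy for key-agreement protocols," *SIAM J. Comput.*, 2020.

[15] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," *CCC*, 2009.

[16] R. Impagliazzo, "Hard-core distributions for somewhat hard problems," *FOCS*, 1995.

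[17] U. Maurer and S. Tessaro, "A hardcore lemma for computational indistinguishability: Security amplification for arbitrarily weak PRGs with optimal stretch," *TCC*, 2010.

[18] A. Sahai and S. Vadhan, "A complete problem for statistical zero knowledge," *J. ACM*, 2003.

[19] I. Damgård and M. Jurik, "A generalisation, a simplification and some applications of Paillier's probabilistic public-key system," *PKC*, 2001.

[20] D. Slepian and J. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[21] M. Langberg and M. Effros, "Network coding: Is zero error always possible?" *Allerton*, 2011.

[22] T. Holenstein and R. Renner, "On the randomness of independent experiments," *IEEE Trans. Inf. Theory*, 2011.

[23] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

[24] C. Peikert, V. Vaikuntanathan, and B. Waters, "A framework for efficient and composable oblivious transfer," *CRYPTO*, 2008.

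[25] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, 2011.

[26] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, 1980.

[27] O. Goldreich, A. Sahai, and S. Vadhan, "Can statistical zero knowledge be made non-interactive? or On the relationship of SZK and NISZK," *CRYPTO*, 1999.
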